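# Reciprocity and Global Consensus of Second-order Multi-agent Systems Under Directed State-dependent Information Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider double-integrator agents on a fixed directed network. Relative positions and velocities are transmitted with a positive, continuous, nonincreasing weight $\alpha(s)$, where $s$ is the squared distance. For Cucker–Smale type weights $\alpha(s)\sim Hs^{-\beta}$ with $1/2<\beta<1$, we give a necessary and sufficient condition for global consensus that is valid for every network size, dimension and positive velocity gain. The network must have a spanning tree and be *reciprocal*: around each directed cycle, the product of the link gains is the same in both directions. If one cycle violates this condition, there is a solution in which a group of agents accelerates forever. Sufficiency holds whenever $\int_0^\infty\alpha=\infty$. These results identify exactly the directed networks to which the consensus theorem of Jing, Zheng and Wang for this protocol extends.

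**Keywords:** Multi-agent systems, state-dependent weights, directed networks, reciprocity, self-propulsion.

## I. Introduction

Agreement based on relative measurements underlies formation control, rendezvous and flocking. Two features of real networks complicate it. A link may be stronger in one direction than in the other, and signals weaken with distance. This paper concerns agents with inertia that face both features at once.

For constant weights, direction is well understood. Ren and Atkins [2] studied the protocol that feeds back relative positions and velocities. Yu, Chen and Cao [3] showed that it reaches consensus exactly when the network has a spanning tree and the velocity gain exceeds a spectral threshold. The threshold may grow with the network [4], but it is finite for each fixed network.

Weights that decay with distance were used by Cucker and Smale [5]. Their model has been studied on directed graphs in [6]–[10]. It averages only velocities, which therefore stay in their initial convex hull. Jing, Zheng and Wang [1] applied such a weight to positions as well. They proved global consensus on connected undirected graphs when $\int_0^\infty\alpha=\infty$ [1, Theorem 3], and left the directed case open. Shu and Tadmor [11] obtained convergence rates for related systems with attraction and alignment. Both works rely on an energy that requires symmetry. In physics, nonreciprocal forces are known to heat and propel particles [12]–[14]. That observation does not decide whether a given damped network reaches consensus.

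We settle this question for weights with decay exponent $1/2<\beta<1$ (Assumptions 1 and 2 below). Theorem 3 states that global consensus holds if and only if the network has a spanning tree and is reciprocal. In contrast with the linear theory, neither the Laplacian spectrum nor the velocity gain enters. An arbitrarily small change of one link gain on a cycle can destroy global consensus, and no velocity gain restores it.

Sufficiency adapts the energy argument of [1]. The main work is necessity. We reduce an offending cycle to three bodies, one of which repeatedly flies through the other two. Suitably timed passages replace the dissipated energy and produce a net thrust, so the cycle outruns the rest of the network. The use of long excursions to select phases comes from celestial mechanics [15] and the anti-integrable limit [16]. The topological selection of an orbit is in the spirit of covering relations [17].

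**Notation:** $\|\cdot\|$ is the Euclidean norm and $\lfloor\cdot\rfloor$ is the integer part. The letters $c$ and $C$ denote positive constants that may change from line to line.

## II. Problem Formulation

### A. Preliminaries of Graph Theory

A directed graph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, is given by gains $G_{ij}\ge0$ with $G_{ii}=0$. If $G_{ij}>0$, then $(i,j)$ is a link and agent $i$ *listens to* agent $j$. The graph is *rooted*, or has a spanning tree, if some agent can be reached along links from every agent.

A directed cycle of distinct agents $i_1,\dots,i_\ell$ is *reversible* if
$$G_{i_1i_2}G_{i_2i_3}\cdots G_{i_\ell i_1}=G_{i_2i_1}G_{i_3i_2}\cdots G_{i_1i_\ell}.\tag{1}$$
The graph is *reciprocal* if all its directed cycles are reversible. By Kolmogorov's criterion [18], this holds if and only if each strongly connected component carries numbers $\pi_i>0$ with $\pi_iG_{ij}=\pi_jG_{ji}$ inside the component. Undirected graphs and acyclic graphs are reciprocal. For gains in $\{0,1\}$, reciprocity means that every link on a directed cycle is two-way.

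An *irreversible ring* is a directed cycle that violates (1) and has no link between nonconsecutive agents.

### B. Systems and Consensus

The agents have dynamics
$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_i,v_i\in\mathbb R^m,\tag{2}$$
and use the protocol
$$u_i=\sum_{j}G_{ij}\alpha_{ij}\big[(x_j-x_i)+\gamma(v_j-v_i)\big],\qquad \alpha_{ij}=\alpha(\|x_i-x_j\|^2),\tag{3}$$
where $\gamma>0$. In [1], $\gamma=1$ and $G$ is a symmetric $0$–$1$ matrix. *Global consensus* means that $x_i-x_j\to0$ and $v_i-v_j\to0$ for all $i,j$ along every solution.

*Assumption 1:* $\alpha:[0,\infty)\to(0,\infty)$ is continuous and nonincreasing.

*Assumption 2:* The map $r\mapsto\alpha(r^2)$ is locally Lipschitz, and $\alpha(s)=Hs^{-\beta}(1+O(s^{-1/2}))$ as $s\to\infty$, where $H>0$ and $1/2<\beta<1$.

Assumption 1 is that of [1]. Under it, solutions exist for all time. Under both assumptions they are unique, $\int_0^\infty\alpha=\infty$, and the functions
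$$f(r)=r\alpha(r^2),\qquad \Psi(r)=\int_0^r\alpha(s^2)\,ds$$
are bounded on $\mathbb R$.

### C. Useful Lemmas

**Lemma 1.** If $\mathcal G$ is not reciprocal, then $\mathcal V$ splits into sets $S_0,S_1,\dots,S_{n'}$ with $n'\ge1$. Each of $S_1,\dots,S_{n'}$ induces an irreversible ring, and $S_0$ is empty or induces a reciprocal graph.

**Lemma 2.** For $j=1,\dots,p$, let $O_j^+$ and $O_j^-$ be disjoint relatively open subsets of $[-1,1]^p$, with $O_j^\pm$ containing the face $\{s_j=\pm1\}$. Then some point of the cube lies in none of these $2p$ sets.

All lemmas and propositions are proved in the Appendix.

## III. Consensus in Reciprocal Networks

### A. Global Consensus

**Theorem 1.** Under Assumption 1, suppose that $\int_0^\infty\alpha=\infty$ and that $\mathcal G$ is rooted and reciprocal. Then protocol (3) achieves global consensus for every $\gamma>0$, and consensus is locally exponentially stable.

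*Proof.* Order the strongly connected components so that each listens only to itself and to earlier ones. Since $\mathcal G$ is rooted, every component except the first listens to an earlier agent.

The Laplacian is block triangular. Each diagonal block becomes symmetric and positive semidefinite when multiplied by $\operatorname{diag}(\pi_i)$. Hence the spectrum consists of a simple zero and positive numbers $l$. The polynomials $s^2+\gamma\alpha(0)ls+\alpha(0)l$ are Hurwitz, which gives local exponential stability.

Use the uniformly moving frame in which the $\pi$-weighted mean of the first component is zero. Let $\mathcal C$ be a component, and assume that $x_j,v_j\to0$ exponentially in all earlier components. With $\Phi_{ij}=\int_0^{\|x_i-x_j\|^2}\alpha$, put
$$W=\sum_{i\in\mathcal C}\pi_i\Big(\|v_i\|^2+\frac12\sum_{j\in\mathcal C}G_{ij}\Phi_{ij}+\sum_{j\notin\mathcal C}G_{ij}\Phi_{ij}\Big).\tag{4}$$
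Then
$$\dot W=-\gamma\sum_{i,j\in\mathcal C}\pi_iG_{ij}\alpha_{ij}\|v_i-v_j\|^2+2\sum_{i\in\mathcal C,\,j\notin\mathcal C}\pi_iG_{ij}\alpha_{ij}\big[(x_j-x_i)^Tv_j+\gamma v_i^T(v_j-v_i)\big].$$
We have $\alpha_{ij}^2\|x_i-x_j\|^2\le\alpha(0)\Phi_{ij}$ and $2v_i^T(v_j-v_i)\le\|v_j\|^2-\|v_i\|^2$. Therefore
$$\dot W\le-\gamma\,\mathcal S(v)+Ce^{-ct}(1+W),$$
where
$$\mathcal S(v)=\sum_{i,j\in\mathcal C}\pi_iG_{ij}\alpha_{ij}\|v_i-v_j\|^2+\sum_{i\in\mathcal C,\,j\notin\mathcal C}\pi_iG_{ij}\alpha_{ij}\|v_i\|^2 .$$
So $W$ is bounded and $\mathcal S(v)$ is integrable. Since $\int_0^\infty\alpha=\infty$, the states in $\mathcal C$ are bounded, and the weights in $\mathcal S$ are bounded below.

Barbalat's lemma [19] gives $\mathcal S(v)\to0$, so $v_i\to0$ on $\mathcal C$. A second application gives $\dot v_i\to0$. Thus $\sum_jG_{ij}\alpha_{ij}(x_j-x_i)\to0$. Multiplying by $\pi_ix_i^T$ and summing over $\mathcal C$ yields $\mathcal S(x)\to0$, so $x_i\to0$.

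The components treated so far form an autonomous, rooted, reciprocal subsystem. Its convergence is therefore exponential, which completes the induction. ∎

### B. Response to Inputs

We will need two robustness properties. In both, Assumptions 1 and 2 hold, $m=1$, an input $d_i(t)$ is added to $u_i$, and the agents start with a common position and velocity. The first says that rare impulses do not disperse a rooted reciprocal group.

**Lemma 3.** Let $\mathcal G$ be rooted and reciprocal, and let $K_0>0$. There are $R,L,\varepsilon>0$ with the following property. Suppose that every subinterval of $[0,t^*]$ of length at most $L$ contains two intervals of length at most $\varepsilon$ such that $\int\|d\|\le K_0$ over their union and $\int\|d\|\le\varepsilon$ over the rest. Then all relative positions and velocities are bounded by $R$ on $[0,t^*]$.

The second says that a reciprocal group cannot propel itself.

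**Lemma 4.** Let $\mathcal G$ be reciprocal and let the agents start at rest. For each $\varepsilon>0$ there are $\eta,C>0$ such that $|d_i|\le\eta$ for all $i$ implies $|v_i(t)|\le C+\varepsilon t$ for all $i$ and $t\ge0$.

## IV. Self-propulsion in Nonreciprocal Networks

**Theorem 2.** Under Assumptions 1 and 2, suppose that $\mathcal G$ is not reciprocal. For every $\gamma>0$ and $m\ge1$, system (2)–(3) has a solution in which some agent satisfies $\liminf_{t\to\infty}\|v_i(t)\|/t>0$.

This yields our main result.

**Theorem 3.** Under Assumptions 1 and 2, for any $\gamma>0$ and $m\ge1$, protocol (3) achieves global consensus if and only if $\mathcal G$ is rooted and reciprocal.

*Proof.* Sufficiency is Theorem 1. If $\mathcal G$ is not rooted, two components listen to no outside agent, and they can rest at different points. If $\mathcal G$ is not reciprocal, the solution in Theorem 2 does not reach consensus, because consensus forces $\dot v_i\to0$. ∎

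The rest of this section proves Theorem 2. Solutions on a line embed in $\mathbb R^m$, so we take $m=1$. Absorbing $H$ into $G$, we take $H=1$. Set
$$\sigma=2\beta-1\in(0,1),\quad \mu=\frac{1+\sigma}{2(1-\sigma)},\quad \varphi(r)=\operatorname{sgn}(r)|r|^{-\sigma},\quad U(r)=\frac{|r|^{1-\sigma}}{1-\sigma}.$$

### A. Reduction of a Ring to Three Bodies

Consider an irreversible ring $\{1,\dots,\ell\}$, oriented so that $\prod G_{i,i+1}>\prod G_{i+1,i}$ with indices modulo $\ell$. The rest of the network is represented by continuous inputs $|d_i|\le\eta$.

Split the ring into the blocks $\{1\}$, $\{2\}$ and $\mathcal B=\{3,\dots,\ell\}$. The path $\mathcal B$ is rooted and reciprocal, and it will always start at consensus. Choose $\pi_i\ge0$ on $\mathcal B$, with sum one, such that $\pi_iG_{i,i+1}=\pi_{i+1}G_{i+1,i}$ for $3\le i<\ell$. Then $\pi_\ell>0$.

Put $X_1=x_1$, $X_2=x_2$ and $X_3=\sum_{\mathcal B}\pi_ix_i$. The forces inside $\mathcal B$ cancel, so
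$$\ddot X_i=\sum_{j\ne i}w_{ij}F_{ij}+O(\eta),\qquad F_{ij}=f(r_{ij})+\gamma\alpha(r_{ij}^2)\dot r_{ij}=-F_{ji}.\tag{5}$$
Here $r_{ij}$ is the position difference across the unique ring edge from block $i$ to block $j$, and
$$w_{12}=G_{12},\ \ w_{23}=G_{23},\ \ w_{31}=\pi_\ell G_{\ell1},\ \ w_{21}=G_{21},\ \ w_{32}=\pi_3G_{32},\ \ w_{13}=G_{1\ell}.$$
Since $\pi_3=\pi_\ell\prod_{i=3}^{\ell-1}(G_{i+1,i}/G_{i,i+1})$, irreversibility gives
$$D:=w_{12}w_{23}w_{31}-w_{21}w_{32}w_{13}>0 .$$
Define
$$\kappa=w_{12}+w_{21},\quad p_1=w_{21}/\kappa,\quad p_2=w_{12}/\kappa,$$
$$c_1=w_{31}+p_1w_{13},\quad c_2=w_{32}+p_2w_{23},\quad c_0=c_1+c_2,$$
$$a=w_{23}-w_{13},\quad b=p_2c_1-p_1c_2 .$$
Expanding the definitions gives
$$p_2c_1w_{23}-p_1c_2w_{13}=D/\kappa.\tag{6}$$

**Lemma 5.** After a cyclic relabeling of the three blocks, $ab\ne0$.

We fix such a labeling, so $\mathcal B$ may be any of the three blocks. Let $V$ be a large parameter, and set
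$$\delta=V^{-\sigma},\qquad T=V^{2\mu},\qquad \nu=V^{-1-\sigma}/T,\qquad \rho=\nu^{-2/(1-\sigma)}.\tag{7}$$
Note that $T/V\to\infty$, $T\nu=\delta/V$ and $(VT)^{1-\sigma}=V^2$. We require $\eta\le\rho^{-\sigma}\nu^2/T$.

From now on, length is measured in units of $\rho$ and time in units of $\rho^{(1+\sigma)/2}$. The units of velocity and acceleration are then $1/\nu$ and $\rho^{-\sigma}$. Put
$$X=p_1X_1+p_2X_2,\quad q=X_2-X_1,\quad Q=X_3-X,\quad y_1=Q+p_2q,\quad y_2=Q-p_1q,$$
so that $y_j=X_3-X_j$. With $\varphi_j=\varphi(y_j)$, system (5) becomes
$$\begin{aligned}\ddot q&=-\kappa\varphi(q)+w_{23}\varphi_2-w_{13}\varphi_1+e,\\ \ddot Q&=-c_1\varphi_1-c_2\varphi_2+\hat e,\\ \ddot X&=p_1w_{13}\varphi_1+p_2w_{23}\varphi_2+\tilde e.\end{aligned}\tag{8}$$
These equations define the remainders $e,\hat e,\tilde e$. They contain the damping, the inputs and the deviation of the forces from $\varphi$. The force $F_{12}$ cancels exactly in $\ddot X$ and $\ddot Q$, so it affects only $e$.

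In the motion we construct, $q$ oscillates with amplitude and period of order one. The third body passes through the pair at a speed of order $V$, at time intervals of order $T$.

### B. Energy-like Functions and Phases

Define
$$E=\tfrac12\dot q^2+\kappa U(q),\qquad \hat E=\tfrac12\dot Q^2+c_0U(Q),$$
$$J=\tfrac12\dot Q^2+c_1U(y_1)+c_2U(y_2)-\frac baE,\qquad P=\dot X+\frac{p_1w_{13}+p_2w_{23}}{c_0}\,\dot Q .$$
With $K=\varphi_1-\varphi_2$, equations (6) and (8) give
$$\dot J=\frac{D}{\kappa a}K\dot q-\frac ba\,e\dot q+\hat e\dot Q,\qquad \dot P=-\frac{D}{\kappa c_0}K+O(|\hat e|+|\tilde e|).\tag{9}$$
Thus $J$ and $P$ play the roles of total energy and momentum, and $D$ measures their failure to be conserved.

Let $q_0$ be the $C^1$ periodic solution of $\ddot q_0=-\kappa\varphi(q_0)$ with energy one and a maximum at $0$. Let $\tau$ be its period. While $E>0$, define a continuous real phase $\theta$ by
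$$q=E^{\mu+1/2}q_0(\theta),\qquad \dot q=E^{1/2}\dot q_0(\theta).$$
With $F=\ddot q+\kappa\varphi(q)$, differentiation gives
$$\dot E=F\dot q,\qquad \dot\theta=E^{-\mu}\big(1-(\mu+\tfrac12)qF/E\big).\tag{10}$$
The zeros of $q$ are simple and $\varphi$ is locally integrable, so (10) may be integrated across them. Since $\dot q$ and $\dot q_0(\theta)$ have the same sign, $\theta$ increases by $\tau/2$ between consecutive zeros of $q$. The same construction for $Q$, with $c_0$ in place of $\kappa$, gives a phase $\hat\theta$ and a period $\hat\tau$.

For a bounded Lipschitz function $g$, put
$$\mathcal Dg(\theta)=\sigma\int_{\mathbb R}\frac{g(\theta+t)-g(\theta)}{|t|^{1+\sigma}}\,dt .$$
The effect of one passage is described by $M=\mathcal Dq_0$ and $N=\mathcal D(q_0\dot q_0)$.

**Lemma 6.** There is an interval $\mathcal W=[\theta^*-2r_0,\theta^*+2r_0]$, $r_0>0$, on which $M$ is smooth, $N$ is continuous, and $q_0>0$, $M\ne0$, $M'\ne0$, $bN>0$.

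Let $A=2^{3/2-\mu}\kappa\gamma\Psi(\infty)\hat\tau/\tau$ and $Z(\lambda,\theta)=A-\frac{D\,N(\theta)}{\kappa b}\sqrt\lambda$. Fix $\Lambda>1$ such that, for all $\theta\in\mathcal W$,
$$Z\ge A/2\ \text{ if }\lambda\le\Lambda^{-1},\qquad Z\le-A/2\ \text{ if }\lambda\ge\Lambda.\tag{11}$$
Below, constants depend only on the ring, $\alpha$ and $\gamma$, unless stated otherwise. All statements are for sufficiently large $V$. The terms $o(\cdot)$ refer to $V\to\infty$ and are uniform over solutions, inputs and passages.

### C. Flights and Passages

A solution is *regular* on $[0,t^*]$ if both $E$ and $2\hat E/V^2$ stay in $[\Lambda^{-3},\Lambda^3]$ there. In that case
$$\begin{gathered}|q|,|\dot q|\le C,\qquad |q|\le c\ \Rightarrow\ |\dot q|\ge c,\\ |y|\le CVT,\quad |\dot y|\le CV,\qquad |y|\le cVT\ \Rightarrow\ |\dot y|\ge cV,\end{gathered}\tag{12}$$
for each $y\in\{Q,y_1,y_2\}$.

**Lemma 7.** Let the solution be regular on $[0,t^*]$. Then the relative positions and velocities in $\mathcal B$ are bounded there by a constant, in the original units. Moreover, let $I\subset[0,t^*]$ be an interval of length $O(T)$. For every nonincreasing $h\ge0$ and $y\in\{Q,y_1,y_2\}$,
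$$\int_Ih(|q|)\,dt\le CT\int_0^\infty h,\qquad \int_Ih(|y|)\,dt\le\frac CV\int_0^{VT}h,\tag{13}$$
and
$$\int_I|e|\le CT\nu,\qquad \int_I(|\hat e|+|\tilde e|)\le C\nu,\qquad \int_I|\varphi_j-\varphi(Q)|\le \frac CV.\tag{14}$$

Let $t_0=0<t_1<\cdots$ be the zeros of $Q$. We call $[t_k,t_{k+1}]$ *flight $k$*. Write $E_k,J_k,P_k$ for the values of $E,J,P$ at its midpoint, and put
$$\theta_k=\theta(t_k),\quad \varsigma_k=\operatorname{sgn}\dot Q(t_k),\quad \lambda_k=2J_k/V^2,\quad \Theta=2^{-1-\mu}\hat\tau T .$$

**Proposition 1.** Suppose that the solution is regular on $[0,t_k]$, and that $E$ and $2\hat E/V^2$ lie in $[\Lambda^{-5/2},\Lambda^{5/2}]$ at $t_k$. Then $t_{k+1}$ exists and the solution is regular up to $t_{k+1}$. On flight $k$, with $\Delta(t)=\min\{t-t_k,\,t_{k+1}-t\}$,
$$|Q|\ge cV\Delta,\qquad \hat E=J_k+O(1),\qquad E=E_k+O\big(\delta(1+\Delta)^{-\sigma}+\delta/V\big).\tag{15}$$
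Furthermore,
$$t_{k+1}-t_k=\Theta\lambda_k^\mu\big(1+O(V^{-2})\big),\qquad \theta_{k+1}-\theta_k=\Theta\big((\lambda_k/E_k)^\mu+o(\delta)\big).\tag{16}$$

**Proposition 2.** Suppose that Proposition 1 applies to flights $k-1$ and $k$. Write $\lambda=\lambda_{k-1}$, and suppose that $E_{k-1}=\lambda+O(\delta)$ and $\theta_k\in\mathcal W+\tau\mathbb Z$. Then
$$E_k-E_{k-1}=\varsigma_k\delta\big(a\lambda M(\theta_k)+o(1)\big),\tag{17}$$
$$J_k-J_{k-1}=V^{-1-\sigma}\Big(\frac ba\sqrt\lambda\,Z(\lambda,\theta_k)+o(1)\Big),\tag{18}$$
$$P_k-P_{k-1}=V^{-1-\sigma}\Big(\frac{D}{\kappa c_0}\sqrt\lambda\,M(\theta_k)+o(1)\Big).\tag{19}$$

If all passages occur at nearly the same phase, the increments (17) alternate in sign while the increments (19) accumulate. Formula (18) compares the damping with the work of the nonreciprocal forces.

### D. Proof of Theorem 2

*Step 1: Initial states of a ring.* Let $s,s'\in[-1,1]$ be parameters. If $ab>0$, we fix $s'=0$. With $\lambda=\Lambda^{3s'/2}$ and a constant $\Gamma$ chosen below, start from
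$$Q=0,\quad \dot Q=\sqrt\lambda\,V,\quad \theta=\theta^*,\quad E=\lambda(1-\Gamma s\delta),\quad \dot X=0,$$
with $X$ arbitrary. Then $\varsigma_k=(-1)^k$.

Define integers $n_k$ by $n_0=0$ and
$$n_{k+1}-n_k=\Big\lfloor\frac\Theta\tau\Big(1-\tfrac12\mu a\varsigma_k\delta M(\theta^*)\Big)\Big\rfloor .$$
Let $z_k=\theta_k-\theta^*-\tau n_k$, so $z_0=0$. Since $\delta\Theta\to\infty$, formula (16) gives
$$z_{k+1}-z_k=\Theta\Big((\lambda_k/E_k)^\mu-1+\tfrac12\mu a\varsigma_k\delta M(\theta^*)+o(\delta)\Big).\tag{20}$$
With $\epsilon_j=-\operatorname{sgn}(a\varsigma_jM'(\theta^*))$, define for $k\ge1$
$$\zeta_k=\epsilon_1\cdots\epsilon_{k-1}\,\frac{z_k}{r_0},\qquad \zeta_k'=\frac{\log\lambda_{k-1}}{\log\Lambda}.$$

Proposition 1 applies to flight $0$. It gives $\zeta'_1=3s'/2+o(1)$ and $E_0/\lambda_0=1-\Gamma s\delta+O(\delta)$, with an implied constant independent of $\Gamma$. Hence $z_1=\mu\delta\Theta(\Gamma s+O(1))$. Fix $\Gamma$ large. Then
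$$s=\pm1\ \Rightarrow\ \pm\zeta_1>1,\qquad s'=\pm1\ \Rightarrow\ \pm\zeta_1'>1.\tag{21}$$

*Step 2: Deviations keep their sign.* Call $k\ge0$ *admissible* if $|\zeta_j|<2$ and $|\zeta'_j|<2$ for all $1\le j\le k$. We show inductively that Proposition 1 applies to flight $k$ whenever $k$ is admissible, so that $\zeta_{k+1}$ and $\zeta'_{k+1}$ are defined.

Let $k\ge1$ be admissible. Since $z_{k-1}$ and $z_k$ are bounded, (20) gives $E_{k-1}=\lambda_{k-1}+O(\delta)$, uniformly in $k$. By (15), Proposition 1 applies to flight $k$. Also $\theta_k\in\mathcal W+\tau\mathbb Z$, so Proposition 2 applies.

Subtract (20) for $k-1$ from (20) for $k$. Using (17) and $\lambda_k-\lambda_{k-1}=o(\delta)$, we obtain
$$z_{k+1}=-\mu a\varsigma_k\delta\Theta\big(M(\theta^*+z_k)-M(\theta^*)+o(1)\big).$$
Since $M'\neq0$ on $\mathcal W$ and $\delta\Theta\to\infty$, it follows that
$$k\text{ admissible and }\pm\zeta_k>1\ \Longrightarrow\ \pm\zeta_{k+1}>1.\tag{22}$$

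By (11) and (18), $\zeta'_{k+1}-\zeta'_k$ is $o(1)$, and it has the sign of $-ab\,\zeta'_k$ when $|\zeta'_k|\ge1$. If $ab<0$, then (22) therefore holds for $\zeta'$ as well. If $ab>0$, then $s'=0$, and $|\zeta'_k|\le3/2$ for as long as the preceding indices are admissible.

*Step 3: An admissible ring accelerates.* Suppose that every $k$ is admissible. By (19), the increments of $P_k$ have the sign of $M(\theta^*)$ and are comparable to $V^{-1-\sigma}=T\nu$. The flight times are comparable to $T$. Within a flight, $P$ varies by $O(1/V)$, and every velocity differs from $P$ by $O(V)$.

If $M(\theta^*)<0$, we perform the construction for this ring in the reflected coordinate $-x$. In the original units, every agent of the ring then satisfies
$$g_-t-C_V\le v_i(t)\le g_+t+C_V,\qquad 0<g_-\le g_+\le C\nu\rho^{-\sigma}.\tag{23}$$
The constants $g_\pm$ and $C_V$ depend on $V$, but not on the parameters, the inputs or $X(0)$. In particular, $g_+\to0$ as $V\to\infty$.

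*Step 4: The whole network.* Return to the original units and take the partition in Lemma 1. Choose the parameters $V$ of the rings successively, so that $g_+^{(j+1)}<g_-^{(j)}$. Choose $\eta$ small enough for every ring, and for Lemma 4 on $S_0$ with some $\varepsilon<g_-^{(n')}$.

Start $S_0$ at rest at the origin. Start ring $S_j$ as in Step 1, with center $X(0)=(n'+1-j)R_0$, where $R_0$ is large.

Consider the auxiliary system in which the total force on each agent from outside its own set $S_j$ is clipped to $[-\eta,\eta]$. This system is locally Lipschitz and has linear growth. Its solutions depend continuously on the cube formed by the free parameters $s,s'$ of all the rings. Steps 1–3 apply to each ring, whatever the other agents do.

For each ring, let $O^\pm$ be the set of points of the cube for which some $k\ge1$ has $k-1$ admissible and $\pm\zeta_k>1$. For each ring with $ab<0$, define a second pair of sets using $\zeta'$. The zeros $t_k$ are simple, so they depend continuously on the parameters, and these sets are open. The two sets in each pair are disjoint by Step 2. They contain the corresponding faces by (21).

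Lemma 2 gives a point outside all these sets. At this point, induction shows that every index is admissible for every ring. So (23) holds for all the rings. Together with Lemma 4, this shows that agents $i,j$ in different sets satisfy
$$|x_i-x_j|\ge R_0-C+ct^2,\qquad |v_i-v_j|\le C(1+t).$$
Here $c$ and $C$ depend on the chosen values of $V$, but not on $R_0$. By Assumption 2, the forces between different sets are $O(R_0^{-\sigma})$, uniformly in time.

For large $R_0$ the clipping is therefore never active. The solution solves (2)–(3), and (23) proves Theorem 2. ∎

## V. Applications

### A. The Cucker–Smale Transmission Law

**Corollary 1.** Let $\alpha(s)=H(1+s)^{-\beta}$ with $\beta>1/2$ and $\beta\ne1$. For any $\gamma>0$ and $m\ge1$, protocol (3) achieves global consensus if and only if $\beta<1$ and $\mathcal G$ is rooted and reciprocal.

*Proof.* Theorem 3 covers $\beta<1$. For $\beta>1$, start on a line with $x_i=0$ and $v_i=i\bar v$. While each velocity is within $\bar v/4$ of its initial value, all distances grow at rate at least $\bar v/2$. Hence
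$$\int|u_i|\,dt\le\sum_jG_{ij}\Big(\frac2{\bar v}\int_0^\infty f+\gamma\Psi(\infty)\Big).$$
This is less than $\bar v/4$ for large $\bar v$, so the agents separate forever. ∎

The next statement answers the question of [1] for protocol (3). It follows from Theorem 1 and from Corollary 1 with $\beta=3/4$.

**Corollary 2.** Fix $\gamma>0$ and $m\ge1$. Protocol (3) achieves global consensus for every $\alpha$ satisfying Assumption 1 and $\int_0^\infty\alpha=\infty$ if and only if $\mathcal G$ is rooted and reciprocal. Among strongly connected graphs with gains in $\{0,1\}$, only the undirected ones have this property.

**Remark 1.** Delete one direction of one link from the complete graph on $n\ge3$ agents. The nonzero Laplacian eigenvalues are $n-1$ and $n$, so the constant-weight protocol converges for every $\gamma>0$. With a weight as in Theorem 3, global consensus fails for every $\gamma>0$.

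### B. Rendezvous by Cyclic Pursuit

For a directed cycle in the plane, large gains fail regardless of the decay rate.

**Proposition 3.** Let $m\ge2$ and $n\ge3$. Let $G_{i,i+1}=1$ cyclically, with all other gains zero. Under Assumption 1, if $\alpha(s)\to0$ as $s\to\infty$ and $2\gamma^2\alpha(0)>\cot^2(\pi/n)$, then (2)–(3) has a periodic solution that is not a consensus state.

## VI. Conclusion

For weights satisfying Assumptions 1 and 2, protocol (3) achieves global consensus exactly on the rooted reciprocal networks. On every nonreciprocal network, a ring of agents can turn its internal oscillation into sustained acceleration, whatever the velocity gain.

Several questions remain. For the Cucker–Smale law with $0<\beta\le1/2$ or $\beta=1$, Theorem 1 gives sufficiency, but our only obstruction for a rooted network is Proposition 3. Theorem 2 proves that an accelerating solution exists, without showing that such solutions have positive measure. The protocols of [1] with absolute velocity feedback or discrete time are not treated here.

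## Appendix: Proofs of the Lemmas and Propositions

*Proof of Lemma 1.* Take a shortest irreversible cycle. It has at least three agents. Suppose that $G_{ij}>0$ for nonconsecutive agents $i,j$ on it. The link $(i,j)$ and the part of the cycle from $j$ to $i$ form a shorter cycle, which is reversible. Hence $G_{ji}>0$, and $(j,i)$ forms a reversible cycle with the remaining part.

Multiplying the two identities (1) and cancelling $G_{ij}G_{ji}$ shows that the original cycle is reversible, a contradiction. So the cycle is a ring. Remove it and repeat. ∎

*Proof of Lemma 2.* Let $\chi_j(s)$ be the distance from $s$ to the complement of $O_j^+$, minus its distance to the complement of $O_j^-$. Complements are taken in the cube. This continuous function is positive on $O_j^+$ and negative on $O_j^-$, so it has opposite signs on the faces $s_j=\pm1$. By the Poincaré–Miranda theorem [20], such functions $\chi_1,\dots,\chi_p$ have a common zero. ∎

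*Proof of Lemma 3.* Let $\xi$ collect all relative positions and velocities. By Theorem 1, the origin is globally asymptotically stable when $d=0$. So unforced solutions satisfy $\|\xi(t)\|\le\omega(\|\xi(0)\|)$ for a nondecreasing function $\omega$, and converge uniformly on bounded sets [19].

By linear growth, on an interval of length at most $2$ with $\int\|d\|\le K_0$, an initial norm $r$ grows to at most $C(r+K_0)$. Let $R$ be the fifth iterate, starting from $1$, of
$$r\mapsto\max\{\omega(r)+1,\ C(r+K_0)\}.$$
Choose $T_0>0$ such that unforced solutions from the ball of radius $R$ have norm at most $1/2$ for $t\ge T_0$. Put $L=3T_0+2$. Choose $\varepsilon\le1$ such that an input with integral at most $\varepsilon$ changes these solutions by at most $1/2$ over time $L$.

Suppose that $\|\xi(t)\|\le1$. The two short intervals cut $[t,t+L]\cap[0,t^*]$ into at most five pieces, so $\|\xi\|\le R$ there. If $t+L\le t^*$, some piece outside the short intervals has length at least $T_0$. At its end, $\|\xi\|\le1$ again, and the argument repeats. ∎

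*Proof of Lemma 4.* Put $\tilde v_i=v_i-\gamma\sum_jG_{ij}\Psi(x_j-x_i)$ and $f_{ij}=f(x_j-x_i)$. Then $\tilde v_i-v_i$ is bounded, and $\dot{\tilde v}_i=\sum_jG_{ij}f_{ij}+d_i$.

Order the components so that each listens only to itself and to earlier ones. Define $W$ by (4) with $\tilde v_i$ in place of $v_i$. Then $W(0)=0$ and
$$\dot W=2\sum_{i\in\mathcal C}\pi_i\Big[(\tilde v_i-v_i)\sum_jG_{ij}f_{ij}+\tilde v_id_i+\sum_{j\notin\mathcal C}G_{ij}f_{ij}v_j\Big].$$
Suppose that $|v_j|\le C+\varepsilon't$ in the earlier components, where $\varepsilon'>0$. Since $f$ is bounded, $w(t)=\max_{[0,t]}\sqrt W$ satisfies
$$w^2\le Ct+C_0\varepsilon't^2+C_0\eta\,tw,$$
with $C_0$ independent of $\varepsilon'$ and $\eta$. Hence $|v_i|\le C+C_1(\sqrt{\varepsilon'}+\eta)t$ on $\mathcal C$, with $C_1$ also independent of them. Induction over the components proves the lemma. ∎

*Proof of Lemma 5.* The three cyclic labelings give $a$ the values
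$$a_1=w_{31}-w_{21},\qquad a_2=w_{12}-w_{32},\qquad a_3=w_{23}-w_{13}.$$
They are not all zero, since $D\ne0$. In the current labeling, $a=a_3$ and
$$b=p_2a_1+p_1a_2-p_1p_2a_3 .$$
If $b=0$, then $p_1c_2=p_2c_1>0$, and (6) becomes $D/\kappa=p_2c_1a_3$. So $b=0$ forces $p_1,p_2\in(0,1)$ and $a_3>0$.

If some $a_i$ is negative, relabel it as $a_3$, and then $b\ne0$. Otherwise, relabel the smallest positive one as $a_3$. Then $p_2a_1+p_1a_2$ is either zero or at least $\min\{p_1,p_2\}a_3$. For $p_1,p_2\in(0,1)$ it cannot equal $p_1p_2a_3$, so again $b\ne0$. ∎

*Proof of Lemma 6.* The function $q_0$ is even, is positive and analytic on $I_0=(-\tau/4,\tau/4)$, and is odd about $\tau/4$. The function $h=q_0\dot q_0$ is Lipschitz, because $\dot h=\dot q_0^2-\kappa|q_0|^{1-\sigma}$. So $M$ and $N$ are continuous.

The function $h$ is odd, is not identically zero, has period $\tau/2$, and vanishes at $\pm\tau/4$. It attains its global maximum and minimum in $I_0$. We have $N<0$ at the former and $N>0$ at the latter. Thus $bN>0$ on an open subinterval of $I_0$.

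Similarly $M(0)<0$, while $M(\tau/4)=0$ by symmetry. So $M$ is not constant on $I_0$. It remains to show that $M$ is analytic there, since the zeros of $MM'$ are then isolated.

Take $[\theta_-,\theta_+]\subset I_0$ with $\theta$ in its interior, and write
$$M(\theta)=\sigma\int_{\mathbb R}\frac{q_0(u)-q_0(\theta)}{|u-\theta|^{1+\sigma}}\,du .$$
The integral outside $[\theta_-,\theta_+]$ is analytic in $\theta$. The integral over $[\theta,\theta_+]$ equals
$$(\theta_+-\theta)^{1-\sigma}\int_0^1s^{-\sigma}g\big(\theta,\theta+s(\theta_+-\theta)\big)\,ds,$$
where $g(\theta,u)=(q_0(u)-q_0(\theta))/(u-\theta)$ is analytic. The interval $[\theta_-,\theta]$ is treated in the same way. ∎

*Proof of Lemma 7.* We first bound the block $\mathcal B$, working in the original units. Its inputs are the $d_i$ and the forces across two ring edges. Take $K_0$ to be a sufficiently large multiple of $1+\sup|f|+\gamma\Psi(\infty)$, depending only on the gains. Take $R,L,\varepsilon$ from Lemma 3. By continuity, it suffices to verify the hypothesis of that lemma while the relative states in $\mathcal B$ are bounded by $2R$.

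Each of the two edges corresponds to a scaled variable $y\in\{q,y_1,y_2\}$. During an interval of original length at most $L$, this variable changes by $o(1)$, since $V\le1/\nu$. There are two cases.

- If $|y|\ge c/2$ throughout, the force is $O(\rho^{-\sigma}+\rho^{-1-\sigma}V/\nu)=o(1)$.
- If $|y|\le c$ throughout, then by (12) the difference $r$ across the edge moves monotonically at speed at least $c/(2\nu)$. Outside one interval of length at most $\varepsilon$, $|r|\to\infty$ uniformly. There the integrals of $|f(r)|$ and $\alpha(r^2)|\dot r|$ are $o(1)$. On the short interval, the absolute force has integral at most $\sup|f|+2\gamma\Psi(\infty)$.

Also $\eta=o(1)$. So Lemma 3 gives the bound $R$.

Return to scaled units. By (12), the part of $I$ where $|q|<c$ consists of $O(T)$ monotone passages at speed at least $c$. Elsewhere, $h(|q|)\le c^{-1}\int_0^ch$. This proves the first inequality in (13). The second follows in the same way, with $O(1)$ passages through $|y|<cVT$ at speed at least $cV$.

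Consider an edge joining two blocks, with corresponding $y\in\{q,y_1,y_2\}$. By the bound on $\mathcal B$, the difference across it satisfies $r=y+O(1/\rho)$ and $\dot r=\dot y+O(\nu)$. The scaled force is
$$\rho^\sigma f(\rho r)+\gamma\nu\rho\,\alpha(\rho^2r^2)\,\dot r .$$
Assumption 2 gives
$$\begin{aligned}|\rho^\sigma f(\rho r)-\varphi(y)|&\le C\min\{|y|^{-\sigma},\rho^{-1}|y|^{-1-\sigma}\},\\ \rho\,\alpha(\rho^2r^2)&\le C\rho(1+\rho|y|)^{-1-\sigma}.\end{aligned}\tag{24}$$
The right sides have integrals $O(\nu^2)$ and $O(1)$ with respect to $y$. The inputs contribute $O(\nu^2)$ over $I$. So (12) and (13) give the first two bounds in (14).

Finally, $|\varphi_j-\varphi(Q)|\le C|Q|^{-1-\sigma}$ when $|Q|$ exceeds a large constant. Otherwise $y_j$ and $Q$ are bounded, and we use $|y_j|^{-\sigma}+|Q|^{-\sigma}$. The last bound in (14) follows from (13). ∎

*Proof of Proposition 1.* Consider times $t$ up to which the solution is regular, with $0\le t-t_k\le\hat\tau\Lambda^{3\mu}T$. By (14), the integral of $|\ddot Q+c_0\varphi(Q)|$ over $[t_k,t]$ is $O(1/V)$. Formula (10) for $Q$ and (12) then give
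$$\hat E(t)=\hat E(t_k)+O(1),\qquad \hat\theta(t)-\hat\theta(t_k)=\hat E(t_k)^{-\mu}\big(t-t_k+O(T/V^2)\big).\tag{25}$$

On the $O(1)$ intervals where $|Q|\le V$, (13) gives $\int|\varphi_j|=O(\delta)$. So $E$ changes by $O(\delta)$ there. On an interval where $|Q|\ge Y\ge V$,
$$\frac d{dt}\big(E-a\varphi(Q)q\big)=O(V|Q|^{-1-\sigma})+e\dot q .$$
Apply (13) with $h(s)=\max\{s,Y\}^{-1-\sigma}$. It shows that $E$ changes by $O(Y^{-\sigma}+\delta/V)$ on this interval.

Thus $E$ changes by $O(\delta)$ in total, and regularity cannot be lost in the time considered. By (25), $\hat\theta$ advances by $\hat\tau/2$ within that time, so $t_{k+1}$ exists. Since $J=\hat E+O(1)$, we obtain the estimate of $\hat E$ in (15) and the flight time in (16).

The bound $|Q|\ge cV\Delta$ follows from (12). When $c\Delta(t)\ge1$, take $Y=cV\Delta(t)$ between $t$ and the midpoint. Otherwise use the $O(\delta)$ bound. This completes (15).

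By (13), $\int|\varphi_j|=O(\delta T^{1-\sigma})$ over the flight. Integrating (10) and using (15) gives
$$\theta_{k+1}-\theta_k=E_k^{-\mu}(t_{k+1}-t_k)+O(\delta T^{1-\sigma}+\delta T/V).$$
This is the second formula in (16). ∎

*Proof of Proposition 2.* Shift $t_k$ to $0$, and let $I$ be the interval between the two midpoints. By compactness, it suffices to argue along sequences $V\to\infty$ on which $\varsigma=\varsigma_k$ is fixed, and $\lambda$ and $\theta_k$ modulo $\tau$ converge. We use the same letters for the limits.

Put $V_*=|\dot Q(0)|=\sqrt\lambda V(1+o(1))$ and
$$q_*(t)=\lambda^{\mu+1/2}q_0(\theta_k+\lambda^{-\mu}t).$$
A change of variables gives
$$M_*:=\mathcal Dq_*(0)=\lambda^{1+\sigma/2}M(\theta_k),\qquad N_*:=\mathcal D(q_*\dot q_*)(0)=\lambda^{(3+\sigma)/2}N(\theta_k).\tag{26}$$
By (12) and (13), for $[-t,t]\subset I$,
$$\int_{-t}^t|\varphi_j|\le CV^{-1}(1+Vt)^{1-\sigma}.\tag{27}$$
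Fix $L\ge1$. On $[-L,L]$, (10), (14) and (27) show that $q\to q_*$ and $y_j/V_*\to\varsigma t$ in $C^1$, and that $\dot Q-\dot Q(0)=O_L(\delta)$. Here $O_L$ allows the constant to depend on $L$. Below we let $V\to\infty$ first and then $L\to\infty$.

*The change of $E$.* Substituting $u=y_j/V_*$ and then integrating by parts, we obtain
$$V_*^{\sigma}\int_{-L}^L\varphi_j\dot q\,dt\ \longrightarrow\ \varsigma\int_{-L}^L\varphi(t)\dot q_*(t)\,dt=\varsigma M_*+O(L^{-\sigma}).\tag{28}$$
By (14) and (15), the term $e\dot q$ and the rest of $I$ contribute $O(\delta L^{-\sigma}+\delta/V)$ to $E_k-E_{k-1}$. With (26), this proves (17).

*The change of $P$.* We use the identity
$$\frac d{dt}\big(U(y_1)-U(y_2)\big)=K\dot Q+(p_2\varphi_1+p_1\varphi_2)\dot q .$$
At $t=\pm L$ we have $U(y_1)-U(y_2)=O(\delta L^{-\sigma})$. By (14), $\int_I|K|=O(1/V)$, so
$$\int_{-L}^LK\dot Q=\varsigma V_*\int_{-L}^LK+O_L(\delta/V).$$
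For $|t|\ge C/V$, (15) gives
$$|K(t)|\le C(V|t|)^{-1-\sigma},\tag{29}$$
which controls the rest of $I$. Together with (28), these facts yield
$$V_*^{1+\sigma}\int_IK\,dt\to-M_*.\tag{30}$$
Since $\nu=o(V^{-1-\sigma})$, formulas (9), (14) and (26) prove (19).

*The work of the nonreciprocal forces.* Since $q_0>0$ on $\mathcal W$, the term $\varphi(q)$ is bounded on a fixed neighborhood of $t=0$. By (8), (14), (27) and the boundedness of $\dot q$,
$$|\dot q(t)-\dot q(0)|\le C\min\{1,\ |t|+1/V\}.$$
Thus the region $|t|\le C/V$ contributes $O(V^{-2})=o(V^{-1-\sigma})$ to $\int_IK(\dot q-\dot q(0))$.

For each fixed $t\ne0$, we have $V_*^{1+\sigma}K(t)\to-\sigma q_*(t)|t|^{-1-\sigma}$. By (29) and dominated convergence,
$$V_*^{1+\sigma}\int_IK\,(\dot q-\dot q(0))\,dt\to-\sigma\int_{\mathbb R}\frac{q_*(t)\big(\dot q_*(t)-\dot q_*(0)\big)}{|t|^{1+\sigma}}\,dt .$$
Adding $\dot q(0)$ times (30) gives
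$$V_*^{1+\sigma}\int_IK\dot q\,dt\to-N_*.\tag{31}$$

*The work of the damping.* Let $r$ be the difference across the edge joining blocks 1 and 2. The proof of Lemma 7 gives
$$\int_Ie\dot q\,dt=-\kappa\gamma\nu\int_I\rho\,\alpha(\rho^2r^2)\,\dot r\dot q\,dt+O(T\nu^2+\nu).$$
By (13) and (24), the set $|q|\ge\rho^{-1/2}$ contributes $o(T)$ to the integral on the right.

On each complete passage through $|q|<\rho^{-1/2}$, we have $|\dot q|=\sqrt{2\lambda}+o(1)$ and $\dot r=\dot q+o(1)$. Substituting $u=\rho r$ shows that the passage contributes $2\Psi(\infty)\sqrt{2\lambda}+o(1)$. At most two passages are incomplete.

By (10), (15) and (16), $\theta$ advances by $\Theta(1+o(1))$ on $I$. So there are $(2\Theta/\tau)(1+o(1))$ passages, and
$$\int_Ie\dot q\,dt=-\big(A\sqrt\lambda+o(1)\big)T\nu.\tag{32}$$
Finally, $\int_I|\hat e\dot Q|=O(V\nu)=o(T\nu)$, and $T\nu=V^{-1-\sigma}$. Substituting (26), (31) and (32) into (9) proves (18). ∎

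*Proof of Proposition 3.* Identify a plane with $\mathbb C$. Put $\Omega=\gamma^{-1}\cot(\pi/n)$ and $x_j=Re^{\mathrm i(\Omega t+2\pi j/n)}$. We have $(1-e^{2\pi\mathrm i/n})(1+\mathrm i\gamma\Omega)=2$. So this is a solution exactly when
$$2\alpha\big(4R^2\sin^2(\pi/n)\big)=\Omega^2 .$$
Since $0<\Omega^2<2\alpha(0)$ and $\alpha(s)\to0$, some $R>0$ satisfies this equation. ∎
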